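# Width and Depth Limits Commute for Bayesian Feature Learning in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the Bayesian posterior of a residual network with $1/\sqrt{\text{depth}}$ branches and feature-learning output scaling, as width and depth grow at arbitrary relative rates. The predictor and the hidden kernels concentrate on the near-minimizers of a single variational problem, in which relative entropy pays for steering a McKean–Vlasov process. The error is polynomially small in width and depth and does not depend on the number or dimension of the inputs. The result therefore covers ReLU networks whose width, depth, sample size and input dimension are all proportional. For the squared loss and almost every choice of labels, the fitted values have a limit that does not depend on how width and depth grow. We also show that "almost every" cannot be removed.

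## 1 Introduction

Hayou and Yang (2023) proved that a ReLU residual network (ResNet) of width $n$ and depth $L$, with branches scaled by $L^{-1/2}$, has the same Gaussian limit at initialization however $n$ and $L$ tend to infinity. They proposed Bayesian inference as an application, and left open what happens once the network learns.

The Gaussian limit only gives regression with a fixed kernel. Under the output scaling that produces feature learning, fitting labels of order one is an event of prior probability $e^{-\Theta(n)}$. A limit theorem for typical weights says nothing about such events. Moreover, an $O(1/L)$ correction to the exponent changes a probability by a factor $e^{O(n/L)}$, so the shape of the network could matter again.

We prove three results.

* Events of probability $e^{-O(n)}$ obey one variational principle, up to an error $O(n^{-1/52}+L^{-1/2})$ that is uniform over input sets (Theorem 1).
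* This principle gives the evidence and locates the posterior predictor and kernels (Theorem 2). For almost all labels, the limits of the fitted values commute (Theorem 3).
* At a first-order phase transition, the two sequential limits can differ (Proposition 1).

The main difficulty is to be uniform in the depth and the data together. With more inputs than neurons, the noise in a layer need not be close to its infinite-width counterpart under any coupling. Comparisons in weaker norms lose a square root at each layer. We instead show that the weights in a few adaptively chosen directions determine the predictor and kernels, outside an event of probability $e^{-Mn}$ with $M$ arbitrary. The errors in this reduction satisfy a linear Gronwall inequality. Each rare event then has a short description that can be reproduced at any other large width.

All proofs are in the appendix.

## 2 Related Work

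### 2.1 Infinite-width limit

Variational descriptions of Bayesian feature learning at fixed depth were derived by Seroussi et al. (2023), A. Yang et al. (2023) and Lauditi et al. (2025). Van Meegen and Sompolinsky (2025) found that a few very large neurons can dominate a ReLU posterior, which our proof allows for. Rubin et al. (2024) studied first-order transitions in shallow networks.

The closest rigorous results are the large deviation principles of Macci et al. (2024), Vogel (2024), Andreis et al. (2025) and Macci et al. (2026), and their posterior form in Papagiannouli et al. (2026). These are asymptotic in the width, with the depth and input set fixed.

Vaintrob and Hänni (2026) compress mean-field Bayesian networks by subsampling neurons and treating leading and "lazy" directions separately. Our reduction has both ingredients. Their width bound is a polynomial of degree $O(L)$, whereas ours does not depend on $L$.

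### 2.2 Joint width and depth limits

*At initialization.* Commutativity was extended to other ResNets by Cirone et al. (2023) and Hayou (2024). It fails for shaped multi-layer perceptrons (Li et al., 2022). We take from Hayou and Yang (2023) the idea of first proving a depth estimate that is uniform in the width.

*After finitely many gradient steps.* Zhang and Hayou (2026) prove commutativity for linear ResNets with $L^{-1/2}$ scaling. Yao et al. (2025) study nonlinear networks with this scaling, and Chaintron et al. (2026) treat two-layer blocks with $L^{-1}$ scaling.

*For the posterior.* Hanin and Zlokapa (2023) solve deep linear networks. Hanin and Jiang (2026) analyze shaped nonlinear networks, taking the sample size to infinity after the width and depth, and expand to first order in an effective depth. Both use the standard output scaling. Our results concern unshaped activations and are not perturbative.

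Entropy formulas for large deviations of McKean–Vlasov systems in a fixed dimension are due to Budhiraja et al. (2012) and Fischer (2014), among others. Our variational problem is of this type.

## 3 Setup and Definitions

Let $\mathcal X\subset\mathbb R^d$ consist of $P$ training and test inputs satisfying $|a|^2\le d$. Let $\rho$ be a probability on $\mathcal X$ with full support, and let $H=L^2(\rho)$, with norm $\|\cdot\|$. We identify kernels on $\mathcal X$ with integral operators on $H$, so the Hilbert–Schmidt (HS) norm is the norm of $L^2(\rho\otimes\rho)$. Put $K_0(a,b)=\langle a,b\rangle/d$.

The network is
$$
Y_0(a)=W_{in}a,\qquad Y_l(a)=Y_{l-1}(a)+\frac1{\sqrt L}W_l\,\phi(Y_{l-1}(a)),\qquad f(a)=\frac1n\langle v,\phi(Y_L(a))\rangle. \tag{1}
$$
Under the prior $\mathbb P$, the entries of $W_{in}$, $W_l$ and $v$ are independent centered Gaussians with variances $1/d$, $1/n$ and $1$.

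We assume that $\phi$ is $\Lambda$-Lipschitz, that $\phi(0)=0$, and that $\phi-\phi_\infty$ is bounded for some $\phi_\infty$ that is positively homogeneous of degree one. This includes ReLU, leaky ReLU, GELU, SiLU, tanh and the identity.

**Definition 1 (State).** The state of the network is $z_{n,L}=(f,(\hat\Phi_t)_{0\le t<1})$, where
$$\hat\Phi_t(a,b)=\tfrac1n\langle\phi(Y_{\lfloor tL\rfloor}(a)),\phi(Y_{\lfloor tL\rfloor}(b))\rangle .$$
It lies in the Hilbert space $\mathcal Z=H\times L^2([0,1);\mathrm{HS})$.

**Definition 2 (Posterior).** A $\beta$-regular risk is a function $R:H\to[0,\infty)$ such that
$$R(0)\le\beta,\qquad |R(f)-R(g)|\le\beta(1+\|f\|+\|g\|)\|f-g\|.$$
The evidence is $Z_{n,L}=\mathbb E\,e^{-nR(f)}$, and the posterior is $d\pi_{n,L}=Z_{n,L}^{-1}e^{-nR(f)}d\mathbb P$.

The limit is described by one neuron. Let $\gamma$ be the law of $(\xi_{in},B,v)$, whose independent components are a standard Gaussian in $H$, a standard Brownian motion in $H$ and a standard Gaussian scalar. Write $\mathrm{KL}(Q)=\mathrm{KL}(Q\,|\,\gamma)$.

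**Definition 3 (Tilted McKean–Vlasov process).** Let $\mathrm{KL}(Q)<\infty$, and write $\Phi[X]=\mathbb E_Q[\phi(X)\otimes\phi(X)]$. Consider
$$X_t=K_0^{1/2}\xi_{in}+\int_0^t\Phi[X_s]^{1/2}\,dB_s. \tag{2}$$
Set $f_Q=\mathbb E_Q[v\,\phi(X_1)]$ and $z(Q)=(f_Q,(\Phi[X_t])_t)$. Define $z_L(Q)$ in the same way from $X^L_{\lfloor tL\rfloor}$, where
$$X^L_0=X_0,\qquad X^L_l=X^L_{l-1}+\Phi[X^L_{l-1}]^{1/2}(B_{l/L}-B_{(l-1)/L}).$$

The integrand in (2) is deterministic. The integral is a Wiener integral, defined $\gamma$-almost surely and hence $Q$-almost surely. For ReLU and $Q=\gamma$, the process $X_t$ is Gaussian with the covariance found by Hayou and Yang (2023).

Throughout, constants $C$ depend only on $\phi$ and on stated bounds such as $M$ and $\beta$. **They never depend on $n$, $L$, $d$, $\mathcal X$ or $\rho$.**

**Lemma 1.** *If $\mathrm{KL}(Q)\le M$, then (2) has a unique solution that is continuous in $L^2(Q;H)$. The quantities $\mathbb E_Q\|X_t\|^2$, $\mathbb E_Q\|X_l^L\|^2$, $\|z(Q)\|$ and $\|z_L(Q)\|$ are at most $C$, and $\|z_L(Q)-z(Q)\|\le CL^{-1/2}$.*

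The proof is in Appendix B.1.

## 4 Warmup: Conditioning Can Break Commutativity

Commutativity does not pass automatically from the prior to the posterior, even for one observation with Gaussian noise.

**Proposition 1.** *Let $\phi$ be the identity, $d=1$, $\mathcal X=\{1\}$ and $R(f)=\frac\alpha2(f-y)^2$. There exist $\alpha,y,f_1>0$ such that, for every sufficiently small $\epsilon>0$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\pi_{n,L}(|f-f_1|>\epsilon)=0,\qquad \lim_{n\to\infty}\lim_{L\to\infty}\pi_{n,L}(|f-f_1|>\epsilon)\in(0,1).$$

The proof is in Appendix F. At this label, the limiting objective has several minimizers. If the width diverges first, a correction of order $1/L$ selects one of them. If the depth diverges first, each keeps positive mass.

The next section shows that the shape of a large network can only affect the choice among near-minimizers.

## 5 Main Results: Width and Depth Commute in Bayesian ResNets

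Put $\eta=n^{-1/52}+L^{-1/2}$.

### 5.1 Rare events in the limit $n,L\to\infty$

**Theorem 1 (Uniform large deviations).** *For every $M$ there is a constant $C$ such that the following hold for all $n,L,d,\mathcal X,\rho$.*

1. *If $\mathcal S\subset\mathcal Z$ is Borel and $\mathbb P(z_{n,L}\in\mathcal S)\ge e^{-nu}$ with $u\le M$, then some $Q$ satisfies*
$$\mathrm{KL}(Q)\le u+C\eta,\qquad \operatorname{dist}(z(Q),\mathcal S)\le C\eta .$$
2. *If $\mathrm{KL}(Q)\le M$, then*
$$\mathbb P\big(\|z_{n,L}-z(Q)\|\le C\eta\big)\ge e^{-n(\mathrm{KL}(Q)+C\eta)}.$$

*Both statements also hold with $z_L(Q)$ in place of $z(Q)$ and $n^{-1/52}$ in place of $\eta$.*

The proof is in Appendix C. No kernel is assumed to be invertible or to have a particular spectral decay.

### 5.2 The posterior

Define
$$J(Q)=\mathrm{KL}(Q)+R(f_Q),\qquad J_*=\inf_QJ(Q).$$

**Theorem 2 (Evidence and posterior).** *For every $\beta$ there is a constant $C$ such that, for all $n,L,d,\mathcal X,\rho$ and every $\beta$-regular risk,*
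$$\Big|-\frac1n\log Z_{n,L}-J_*\Big|\le C\eta .$$
*Moreover, with posterior probability at least $1-e^{-n\eta}$, the state $z_{n,L}$ is within $C\eta$ of the set*
$$\{z(Q):J(Q)\le J_*+C\eta\}.$$

The proof is in Appendix D. For fixed data, if $z(Q)$ has the same limit along all minimizing sequences, then the training predictions, test predictions and kernels converge to that limit as $\min(n,L)\to\infty$. For the training predictions, such uniqueness is generic.

**Theorem 3 (Generic commutativity).** *Fix $\mathcal X$, $\rho$, a training set $\mathcal D\subset\mathcal X$ and $\alpha>0$. Let $R(f)=\frac\alpha2\int_{\mathcal D}(f-y)^2d\rho$. For Lebesgue-almost every $y\in\mathbb R^{\mathcal D}$, the function $J_*$ is differentiable at $y$, and*
$$f|_{\mathcal D}\longrightarrow y-\alpha^{-1}\nabla J_*(y)$$
*in posterior probability as $\min(n,L)\to\infty$. The gradient is taken in $L^2(\mathcal D,\rho)$.*

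The proof is in Appendix E. By Proposition 1, the exceptional set of labels can be nonempty.

## 6 Practical Implications

### 6.1 Proportional sample size

Suppose that the labels have bounded mean square and the likelihood is Gaussian with variance $\sigma^2$. Let $\rho$ spread half its mass uniformly over $\mathcal D$ and half over the test inputs. The ordinary Bayesian posterior then has the risk of Theorem 3, with $\alpha=2|\mathcal D|/(n\sigma^2)$. So Theorem 2 applies without tempering whenever $|\mathcal D|=O(n)$, at any large depth and in any input dimension. The same holds for the logistic likelihood.

### 6.2 Role of width and depth

For a given risk, any two large networks have nearly the same log-evidence per unit width, whatever their shapes. Since the bound is uniform over input sets, an input representation that maximizes this quantity for one shape nearly maximizes it for every other.

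The common limit is not Gaussian process regression. In the example of Proposition 1, the limiting prediction jumps as the label crosses $y$, while a Gaussian process predictor is linear in the labels.

## 7 Conclusion and Limitations

We have extended width–depth commutativity from typical initializations to the rare events that carry a feature-learning posterior, uniformly over the inputs. We have also shown that ties in the limiting problem can break it.

The exponent $1/52$ has not been optimized. The constants grow with $\beta$, so we do not cover tasks that need unbounded entropy per neuron, such as recovering a hidden direction from isotropic data of growing dimension. Without uniqueness, Theorem 2 only locates the test predictions and kernels in a set. Finally, for smooth models the posterior is the stationary law of Langevin training with weight decay, but we do not bound the time needed to reach it.

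## A Review of Probabilistic Tools

We use the following standard facts. See Boucheron et al. (2013) for (F2) and (F3).

**(F1)** If $g$ is a centered Gaussian vector, $t\ge0$ and $t\,\mathbb E|g|^2\le1/4$, then $\mathbb Ee^{t|g|^2}\le e^{2t\mathbb E|g|^2}$. This follows by diagonalizing the covariance.

**(F2)** A $\lambda$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\operatorname{Var}\psi\le\lambda^2$ and $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2\lambda^2/2}$.

**(F3)** Relative entropy is convex, does not increase under Markov kernels, and is superadditive with respect to a product measure. Also,
$$\mathbb E_Q\psi\le\mathrm{KL}(Q|\mu)+\log\mathbb E_\mu e^\psi,\qquad \mu(\mathcal A)\ge\exp\Big(-\frac{\mathrm{KL}(Q|\mu)+\log2}{Q(\mathcal A)}\Big).$$

**(F4)** Positive semidefinite operators satisfy $\|\Psi^{1/2}-\Psi'^{1/2}\|_{op}\le\|\Psi-\Psi'\|_{op}^{1/2}$ (Bhatia, 1997). Hilbert–Schmidt operators satisfy $\|(S^*S)^{1/2}-(T^*T)^{1/2}\|_{HS}\le\sqrt2\|S-T\|_{HS}$ (Araki and Yamagami, 1981).

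A *field* is a map $b:\mathcal X\to\mathbb R^m$. We also regard it as the operator $g\mapsto\int bg\,d\rho$ from $H$ to $\mathbb R^m$. Then $b^*x=\langle x,b(\cdot)\rangle$, the operator $b^*b$ has kernel $\langle b(a),b(a')\rangle$, and $\|b\|=(\int|b|^2d\rho)^{1/2}$ is the HS norm. Note that
$$\|Gb\|\le\|G\|_{HS}\|b\|_{op},\qquad \|b^*b-b'^*b'\|_{HS}\le(\|b\|+\|b'\|)\|b-b'\|. \tag{3}$$

A bound containing constants holds *overwhelmingly on* an event $\mathcal E$ if, for every $M$, the constants can be chosen so that
$$\mathbb P(\mathcal E\text{ occurs and the bound fails})\le e^{-Mn}.$$
We omit $\mathcal E$ when it is the whole space. Up to $3n$ such bounds with uniform constants can be combined by increasing $M$. By (F1), a $\chi^2_m$ variable with $m\ge n$ is overwhelmingly at most $Cm$. In particular, $|v|^2\le Cn$ overwhelmingly.

## B Some Technical Results for the Proofs

### B.1 Proof of Lemma 1

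For a deterministic operator-valued integrand $\sigma$, (F1) and (F3) give
$$\mathbb E_Q\Big\|\int\sigma_s\,dB_s\Big\|^2\le(4M+2)\int\|\sigma_s\|_{HS}^2\,ds. \tag{4}$$
Likewise $\mathbb E_Qv^2$ and $\mathbb E_Q\|X_0\|^2$ are at most $4M+2$, since $\operatorname{tr}K_0\le1$. Applying (F4) to the operators $g\mapsto\langle g,\phi(X)\rangle$ from $H$ to $L^2(Q)$ gives
$$\|\Phi[X]^{1/2}-\Phi[X']^{1/2}\|_{HS}^2\le2\Lambda^2\,\mathbb E_Q\|X-X'\|^2. \tag{5}$$

Picard iteration and Gronwall's lemma now give existence, uniqueness and the moment bounds. The error $e_t=\mathbb E_Q\|X_t-X^L_{\lfloor tL\rfloor}\|^2$ satisfies $e_t\le C/L+C\int_0^te_s\,ds$, so $e_t\le C/L$. The claims about states follow from the Cauchy–Schwarz inequality. ∎

### B.2 Stability and the width-uniform depth limit

In this subsection, $G_l$ ($l\ge0$) is a standard Gaussian matrix with $n$ rows. It is $\mathcal F_l$-measurable and independent of $\mathcal F_{l-1}$, for some filtration $(\mathcal F_l)$. *Predictable* means $\mathcal F_{l-1}$-measurable.

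**Lemma 2.** *Let $b_l$ be predictable fields. Let $U_l$ be predictable and nondecreasing, starting from a constant $U_{-1}>0$. Put*
$$\Delta_l=\frac1{\sqrt n}\sum_{k\le l}G_kb_k,\qquad V_l=\|\Delta_l\|^2+U_l,\qquad \nu_l=\frac{\|b_l\|^2+U_l-U_{l-1}}{V_{l-1}}.$$
*For fixed $\nu\ge1$, we have $\max_lV_l\le CV_{-1}$ overwhelmingly on $\{\sum_l\nu_l\le\nu\}$.*

*Proof.* Since $\nu_l$ is predictable, we can freeze the process before its partial sums exceed $\nu$. So assume that $\sum\nu_l\le\nu$ always. We have
$$\log\frac{V_l}{V_{l-1}}\le\nu_l+\frac{2\langle\Delta_{l-1},G_lb_l\rangle}{\sqrt n\,V_{l-1}}+\frac{\|G_lb_l\|^2}{nV_{l-1}}.$$

Put $p=n/(8\nu)$ and condition on $\mathcal F_{l-1}$. The middle term is a centered Gaussian of variance at most $4\nu_l/n$, so its exponential moment of order $2p$ is at most $e^{p\nu_l}$. By (F1), applied to each row, the same moment of the last term is at most $e^{4p\nu_l}$.

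By Cauchy–Schwarz, $V_l^p\exp(-4p\sum_{k\le l}\nu_k)$ is therefore a supermartingale. The maximal inequality gives $\mathbb P(\max V_l>CV_{-1})\le(e^{4\nu}/C)^p$. Take $C=e^{4\nu+8\nu M}$. ∎

Put $h_0=1$ and $h_l=L^{-1/2}$ for $1\le l\le L$, so that $\sum h_l^2=2$. Put $F_0(a)=a/\sqrt d$ and $F_l=\phi(Y_{l-1})/\sqrt n$ for $1\le l\le L+1$. Then (1) reads
$$Y_l=\sum_{k\le l}h_kG_kF_k,\qquad f=F_{L+1}^*v/\sqrt n,\qquad \hat\Phi_t=F_{\lfloor tL\rfloor+1}^*F_{\lfloor tL\rfloor+1}.$$
We may give $G_l$ extra columns and pad the fields with zeros.

**Lemma 3.** *Overwhelmingly, $\max_l\|F_l\|\le C$. Moreover, let $\tilde F_l$ be predictable fields, and put*
$$\tilde Y_l=\sum_{k\le l}h_kG_k\tilde F_k,\qquad S_0=F_0,\qquad S_l=\phi(\tilde Y_{l-1})/\sqrt n .$$
*For $\epsilon>0$, we have $\max_{l\le L+1}\|F_l-S_l\|\le C\epsilon$ overwhelmingly on $\{\sum_{l\le L}h_l^2\|\tilde F_l-S_l\|^2\le\epsilon^2\}$.*

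*Proof.* For the first claim, use Lemma 2 with $b_l=h_lF_l$ and $U_l=1$. For the second, take $b_l=h_l(F_l-\tilde F_l)$ and $U_l=\epsilon^2$. Then $\|F_l-S_l\|\le\Lambda\|\Delta_{l-1}\|$, so $\sum\nu_l\le4\Lambda^2+2$ on the stated event. ∎

**Proposition 2 (Width-uniform depth comparison).** *Networks of width $n$ and depths $L,L'$ can be coupled so that $\|z_{n,L}-z_{n,L'}\|\le C\min(L,L')^{-1/2}$ overwhelmingly.*

*Proof.* We construct both from one network of depth $LL'$, with the same $v$. Divide its residual layers into $L$ consecutive blocks of length $L'$, and let $l_*$ be the first index in the block of $l$.

In Lemma 3, take $\tilde F_0=F_0$ and $\tilde F_l=S_{l_*}$. At the ends of the blocks, $\tilde Y$ is a network of depth $L$, and its kernels are $\tilde F_l^*\tilde F_l$. In particular, $\max_l\|\tilde F_l\|\le C$ overwhelmingly.

With $0/0=0$, put
$$x_l=\frac{L\,\|\tilde Y_{l-1}-\tilde Y_{l_*-1}\|^2}{n\|S_{l_*}\|^2}.$$
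Conditioning on $\mathcal F_{l_*-1}$ and using (F1) gives $\mathbb Ee^{nx_l/4}\le e^{n/2}$. By Jensen's inequality, the average of the $x_l$ satisfies the same bound, so it is overwhelmingly at most $C$. Hence $\sum h_l^2\|\tilde F_l-S_l\|^2\le C/L$ overwhelmingly.

Lemma 3 and (3) give $\|z_{n,L}-z_{n,LL'}\|\le CL^{-1/2}$ overwhelmingly. Exchange $L$ and $L'$ to conclude. ∎

### B.3 Plans

Fix an integer $r\ge L$, and put $\delta=r^{-3}$ and $D=r(L+1)+1\le3r^2$. Constants will not depend on $r$.

A *plan* is a sequence $\theta=(\theta_1,\dots,\theta_{L+1})$ of the following form.

* For $l\le L$, $\theta_l=(\Psi_l,q_l)$, where $\Psi_l$ is a positive semidefinite kernel and $q_l$ is a function with $q_l(a)\ge\Psi_l(a,a)$. Such pairs have norm $\|\Psi\|_{HS}+\int|q|\,d\rho$.
* The last entry $\theta_{L+1}$ belongs to $H$.

Set $\Psi_0=K_0$ and $q_0(a)=K_0(a,a)$. The plan is *$\Gamma$-bounded* if $\int q_l\,d\rho\le\Gamma$ for $0\le l\le L$. Its state is $z(\theta)=(\theta_{L+1},(\Psi_{\lfloor tL\rfloor+1})_t)$.

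By a fixed rule, choose a partial isometry $E_l:\mathbb R^r\to H$ whose range is spanned by $\min(r,P)$ leading eigenvectors of $\Psi_l$. Define
$$A_l=E_l^*\Psi_l^{1/2},\qquad w_l=(q_l-|A_l|^2)^{1/2}.$$
The field $A_l$ describes the leading directions, and $w_l^2$ is the remaining variance. It is nonnegative because $A_l^*A_l\le\Psi_l$.

A *seed* is a vector $\xi=(\xi_0,\dots,\xi_L,v)\in\mathbb R^D$ with $\xi_l\in\mathbb R^r$. For $1\le l\le L+1$ and a standard Gaussian scalar $g$, define the following functions on $\mathcal X$:
$$c_l(\xi)=\sum_{k<l}h_kA_k^*\xi_k,\qquad \tau_l^2=\sum_{k<l}h_k^2w_k^2,$$
$$m_l(\xi)=\mathbb E_g\,\phi(c_l+\tau_lg),\qquad s_l(\xi)=\mathbb E_g\,\phi(c_l+\tau_lg)^2.$$
The *statistics* of the seed are $T_l=(m_l\otimes m_l,s_l)$ for $l\le L$, and $T_{L+1}=v\,m_{L+1}$. The function $T_l$ uses only the entries of the plan before $l$. For $l\le L$, it uses only the blocks $\xi_k$ with $k<l$.

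Write $\langle\xi\rangle=1+|\xi|$. For a $\Gamma$-bounded plan, each $T=T_l$ has three properties.

**(T1)** $\|T(\xi)\|\le C\langle\xi\rangle^2$ and $\|T(\xi)-T(\xi')\|\le C(\langle\xi\rangle+\langle\xi'\rangle)|\xi-\xi'|$.

**(T2)** If $(\omega_j,\xi^j)$ are i.i.d. copies of a pair $(\omega,\xi)$ with $\omega\ge0$, then
$$\mathbb E\Big\|\frac1k\sum_{j\le k}\omega_jT(\xi^j)-\mathbb E[\omega T(\xi)]\Big\|\le C\Big(\frac{\mathbb E[\omega^2\langle\xi\rangle^4]}k\Big)^{1/2}.$$

**(T3)** There is a positively $2$-homogeneous map $T^\infty$ with $\|T(\xi)-T^\infty(\xi)\|\le C\langle\xi\rangle$.

To check these, put $e^2=1+\sum_kh_k^2q_k$, so that $\|e\|\le C$. At each input $a$, both $m_l$ and $\sqrt{s_l}$ are bounded by $\Lambda e(a)\langle\xi\rangle$ and are $\Lambda e(a)$-Lipschitz in $\xi$. This gives (T1). It also gives (T2), by bounding the variance at each input or pair of inputs and integrating. Finally, $m_l$ and $\sqrt{s_l}$ differ from $\phi_\infty(c_l)$ and $|\phi_\infty(c_l)|$ by at most $Ce(a)$, which gives (T3).

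Given seeds $\xi^1,\dots,\xi^n$, define the empirical statistics and the *mismatch* by
$$\hat T_l=\frac1n\sum_iT_l(\xi^i),\qquad \operatorname{mis}(\theta)=\max_{1\le l\le L+1}\|\hat T_l-\theta_l\|.$$
For $l\le L$, write $\hat T_l=(\hat\Psi_l,\hat q_l)$.

### B.4 Reduction to independent seeds

The next result is the main step of the proof.

**Proposition 3.** *Let $n\ge r^2$, and let $\xi^1,\dots,\xi^n$ be independent standard Gaussian seeds. Let $\theta$ be a plan that is a finitely-valued function of the seeds. Suppose that, for $l\le L$, the entry $\theta_l$ depends only on the blocks $\xi^i_k$ with $k<l$. Then a network with the prior law can be coupled to the seeds so that*
$$\|z_{n,L}-z(\theta)\|\le Cr^{-1/2}$$
*overwhelmingly on $\mathcal E=\{\theta\text{ is }\Gamma\text{-bounded and }\operatorname{mis}(\theta)\le3\delta\}$.*

*Proof.* **Part 1: The leading directions.** Put $\bar S_0=F_0$ and $(\hat\Psi_0,\hat q_0)=(\Psi_0,q_0)$. For $l\ge1$, let $\bar S_l$ be the field with coordinates $m_l(\xi^i)/\sqrt n$. For $l\le L$ we have $\bar S_l^*\bar S_l=\hat\Psi_l$. Write the polar decomposition as $\bar S_l=\Omega_l\hat\Psi_l^{1/2}$.

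The matrix $O=\Omega_lE_l$ is a contraction with $r$ columns. Appending the $r$ rows of $(I-O^\top O)^{1/2}$ gives a matrix $O_l$ with orthonormal columns. Pad the fields with $r$ zeros, and put $\Pi_l=I-O_lO_l^\top$. Then
$$O_l^\top\bar S_l=E_l^*\hat\Psi_l^{1/2},\qquad \bar S_l^*\Pi_l\bar S_l=\hat\Psi_l^{1/2}(I-E_lE_l^*)\hat\Psi_l^{1/2}.$$
On $\mathcal E$, the eigenvalues of $\Psi_l$ after the first $r$ are at most $\Gamma/r$. So (F4) gives
$$\|O_l^\top\bar S_l-A_l\|\le\sqrt{3r\delta}=\frac{\sqrt3}r,\qquad \|\Pi_l\bar S_l\|_{op}\le\sqrt{3\delta}+\sqrt{\Gamma/r}. \tag{6}$$

**Part 2: The coupling.** Let $\Xi_l$ be the matrix with rows $\xi_l^i$, and let $G_l'$ be new independent standard Gaussian matrices. Define
$$G_l=\Xi_lO_l^\top+G_l'\Pi_l,\qquad \mathcal F_l=\sigma(\Xi_k,G_k':k\le l).$$
Since $O_l$ is predictable, $G_l$ is standard Gaussian and independent of $\mathcal F_{l-1}$. These matrices, together with the last coordinates $v^i$ of the seeds, define the network.

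Define $\tilde Y_l$ and $S_l$ as in Lemma 3, using the recursive choice
$$\tilde F_l=O_lA_l+b_l,\qquad b_l(a)=w_l(a)\frac{\Pi_lS_l(a)}{|\Pi_lS_l(a)|}.$$
If the denominator vanishes, use a measurably chosen unit vector in the range of $\Pi_l$. Since $G_l\tilde F_l=\Xi_lA_l+G'_lb_l$, we have
$$\tilde Y_{l-1}^i=c_l(\xi^i)+N_l^i,\qquad N_l=\sum_{k<l}h_kG_k'b_k.$$

Throughout Parts 3 and 4 we condition on all the seeds and assume $\mathcal E$. The lengths $|b_k(a)|=w_k(a)$ are then deterministic. So, for each fixed $a$, the increment $h_kG_k'b_k(a)$ has law $\mathcal N(0,h_k^2w_k(a)^2I_n)$ and is independent of $G'_0,\dots,G'_{k-1}$. In particular, $N_l(a)\sim\mathcal N(0,\tau_l(a)^2I_n)$.

It follows that $\zeta_l(a)=S_l(a)-\bar S_l(a)$ has independent centered coordinates of variance at most $\Lambda^2\tau_l(a)^2/n$. Also, $\mathbb E|S_l(a)|^2=\hat q_l(a)$ for $l\le L$. For $l=0$ we set $\tau_0=0$, and $\zeta_0=0$.

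**Part 3: A concentration inequality.** Let $\psi_a:\mathbb R^n\to\mathbb R$ be $\Lambda/\sqrt n$-Lipschitz for each $a$, and put $V=(\int\psi_a(N_l(a))^2d\rho)^{1/2}$. We claim that, for deterministic $\sigma,t\ge0$,
$$\mathbb P\Big(V>(\mathbb EV^2)^{1/2}+\Lambda t\sigma,\ \ \sum_{k<l}h_k^2\|b_k\|_{op}^2\le\sigma^2\Big)\le e^{-nt^2/2}. \tag{7}$$

Let $V_j=\mathbb E[V^2\mid G'_k,\,k<j]^{1/2}$. By Part 2, with $g$ standard Gaussian in $\mathbb R^n$,
$$V_j^2=\int\mathbb E_g\,\psi_a\Big(N_j(a)+\sqrt{\tau_l(a)^2-\tau_j(a)^2}\;g\Big)^2d\rho .$$
By Minkowski's inequality, $V_j$ is a $\Lambda/\sqrt n$-Lipschitz function of the field $N_j$. By (3), given the past, $V_{j+1}$ is thus a Lipschitz function of $G'_j$ with constant $\Lambda h_j\|b_j\|_{op}/\sqrt n$. Its conditional mean is at most $V_j$, by Jensen's inequality. By (F2), for $\lambda\ge0$,
$$\exp\Big(\lambda V_j-\frac{\lambda^2\Lambda^2}{2n}\sum_{k<j}h_k^2\|b_k\|_{op}^2\Big)$$
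is a supermartingale. Markov's inequality and optimization over $\lambda$ prove (7).

**Part 4: A linear recursion for the error.** We apply (7) to three kinds of functions of $N_l(a)$. The first is used for $l\le L+1$, and the others for $l\le L$.

* For $\langle x,\zeta_l(a)\rangle$ with $|x|=1$, we have $\mathbb EV^2\le C/n$. We let $x$ range over a $1/2$-net of the sphere in $\mathbb R^n$ with at most $5^n$ points. Then $\|\zeta_l\|_{op}$ is at most twice the largest resulting $V$.
* For $|O_l^\top\zeta_l(a)|$, we have $\mathbb EV^2\le Cr/n\le C/r$.
* For $|\Pi_lS_l(a)|-w_l(a)$, we have $V=\|b_l-\Pi_lS_l\|$ and $\mathbb EV^2\le C/r$.

To check the last bound, put
$$\bar w^2=\mathbb E|\Pi_lS_l|^2=\hat q_l-|O_l^\top\bar S_l|^2-\mathbb E|O_l^\top\zeta_l|^2 .$$
The mismatch bound and (6) give
$$\int(\bar w-w_l)^2d\rho\le\int|\bar w^2-w_l^2|\,d\rho\le3\delta+C/r+Cr/n .$$
At each input, (F2) gives
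$$\mathbb E(|\Pi_lS_l|-\bar w)^2=2\bar w(\bar w-\mathbb E|\Pi_lS_l|)\le2\operatorname{Var}|\Pi_lS_l|\le2\Lambda^2\tau_l^2/n .$$
Together these prove the bound.

Take $t$ in (7) to be a large constant, and use a union bound. For any deterministic $\sigma_l$, we obtain
$$\|\zeta_l\|_{op}+\|O_l^\top\zeta_l\|+\|b_l-\Pi_lS_l\|\le C(r^{-1/2}+\sigma_l) \tag{8}$$
overwhelmingly on $\{\sum_{k<l}h_k^2\|b_k\|_{op}^2\le\sigma_l^2\}$. For $l=L+1$, only the first term is present.

We have the decompositions
$$b_l=\Pi_l\bar S_l+\Pi_l\zeta_l+(b_l-\Pi_lS_l),$$
$$\tilde F_l-S_l=O_l(A_l-O_l^\top\bar S_l)-O_lO_l^\top\zeta_l+(b_l-\Pi_lS_l).$$
Thus (6) and (8) bound both $\|b_l\|_{op}$ and $\|\tilde F_l-S_l\|$ by $C_1(r^{-1/2}+\sigma_l)$, where $C_1$ does not depend on $\sigma_l$. Now choose
$$\sigma_0=0,\qquad\sigma_{l+1}^2=\sigma_l^2+C_1^2h_l^2(r^{-1/2}+\sigma_l)^2 .$$
Since $\sum h_l^2=2$, we have $\sigma_l^2\le e^{4C_1^2}/r$. Combine the $L+2\le3n$ bounds (8). By induction on $l$, the condition of each is satisfied. Hence, overwhelmingly on $\mathcal E$,
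$$\max_{l\le L}\big(\|b_l\|_{op}+\|\tilde F_l-S_l\|\big)+\|\zeta_{L+1}\|_{op}\le Cr^{-1/2}. \tag{9}$$

**Part 5: Conclusion.** We now remove the conditioning. By (9) and Lemma 3, $\max_l\|F_l-S_l\|\le Cr^{-1/2}$ overwhelmingly on $\mathcal E$. Since $\bar S_{L+1}^*v/\sqrt n=\hat T_{L+1}$,
$$\|f-\theta_{L+1}\|\le\frac{|v|}{\sqrt n}\big(\|F_{L+1}-S_{L+1}\|+\|\zeta_{L+1}\|_{op}\big)+3\delta\le Cr^{-1/2}.$$

By (3), the kernel $F_l^*F_l$ is within $Cr^{-1/2}$ of $\tilde F_l^*\tilde F_l=A_l^*A_l+b_l^*b_l$. Finally,
$$\|b_l^*b_l\|_{HS}\le\|b_l\|_{op}\|b_l\|\le Cr^{-1/2},\qquad \|\Psi_l-A_l^*A_l\|_{HS}\le\Gamma r^{-1/2}.\qquad∎$$

### B.5 Transferring rare events between widths

An *$r$-certificate of cost $u$* consists of a deterministic $\Gamma$-bounded plan $\theta$ and a law $Q$ on seeds such that
$$\mathrm{KL}(Q)\le u,\qquad\max_l\|\mathbb E_QT_l-\theta_l\|\le\delta .$$
For laws on seeds, $\mathrm{KL}$ is relative to the standard Gaussian.

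In the next three lemmas, $u\le M$, $r\ge\max(L,r_0)$ and $n\ge r^{26}$. The constants $\Gamma$ and $r_0$ are chosen sufficiently large, in that order, in terms of $M$ and $\phi$.

**Lemma 4 (From an event to a certificate).** *If $\mathbb P(z_{n,L}\in\mathcal S)\ge e^{-nu}$, there is an $r$-certificate of cost $u+2/r$ with $\operatorname{dist}(z(\theta),\mathcal S)\le Cr^{-1/2}$. If $r\ge P$, it has $w_l=0$ for all $l$.*

*Proof.* We build a random plan from $n$ Gaussian seeds. Put $k=r^{11}$. Given the entries before $l$, consider all averages
$$\frac1k\sum_{j\le k}\omega_jT_l(x^j),$$
where the weights $\omega_j\ge0$ and the coordinates of $x^j\in\mathbb R^D$ lie in $n^{-3}\mathbb Z\cap[-n,n]$. Let $\theta_l$ be the average closest to $\hat T_l$, with a fixed rule for ties. This plan satisfies the measurability assumption of Proposition 3. The number of possible plans is at most
$$(3n^4)^{k(D+1)(L+1)}\le e^{Cr^{14}\log n}\le e^{n/r}.$$

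If $r\ge P$, then $w_0=0$. Moreover, $\tau_l=0$ implies $s_l=m_l^2$, and therefore $w_l=0$. The last assertion follows by induction.

*Boundedness.* Zero is one of the averages. So, for $1\le l\le L$,
$$\int q_l\,d\rho\le2\|\hat T_l\|\le4\int\hat q_l\,d\rho\le4\Lambda^2\Big(\frac1n\sum_i\|c_l(\xi^i)\|^2+\|\tau_l\|^2\Big).$$
Apply Lemma 2 to the matrices $\Xi_l$, with $b_l=h_lA_l$ and $U_l=1+\|\tau_{l+1}\|^2$. The display gives $\nu_l=h_l^2\int q_l\,d\rho/V_{l-1}\le Ch_l^2$. Hence the plan is overwhelmingly $\Gamma$-bounded.

*Mismatch.* We use Maurey's sampling argument (Pisier, 1981). Overwhelmingly, $\mu=\frac1n\sum_i\langle\xi^i\rangle^2\le Cr^2$. Draw $k$ independent indices with probabilities $\langle\xi^i\rangle^2/(n\mu)$, and give index $i$ the weight $\mu/\langle\xi^i\rangle^2$. The weighted average of the statistics has mean $\hat T_l$. By (T2), some realization is within $Cr^2/\sqrt k=Cr^{-7/2}$ of $\hat T_l$.

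All weights and coordinates involved have size at most $n$. By (T1), rounding them to the grid adds an error of at most $C/n$. Thus $\operatorname{mis}(\theta)\le\delta$ for $r\ge r_0$.

*Choice of one plan.* Choose the constants so that these conclusions and that of Proposition 3 fail with total probability at most $e^{-(M+1)n}$. By counting, there is a fixed plan $\theta$ such that the following event has probability at least $e^{-n(u+2/r)}$: this plan is selected, none of the conclusions fails, and $z_{n,L}\in\mathcal S$.

This plan is $\Gamma$-bounded, and its state is within $Cr^{-1/2}$ of $\mathcal S$. For this fixed plan, the event $\mathcal A=\{\operatorname{mis}(\theta)\le\delta\}$ is symmetric in the seeds and has probability at least $e^{-n(u+2/r)}$.

Following Csiszár (1984), let $Q$ be the law of $\xi^1$ given $\mathcal A$. Superadditivity gives $n\,\mathrm{KL}(Q)\le-\log\mathbb P(\mathcal A)$. Finally, $\mathbb E_QT_l=\mathbb E[\hat T_l\mid\mathcal A]$ is within $\delta$ of $\theta_l$. ∎

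**Lemma 5 (From a certificate to an event).** *For every $r$-certificate of cost $u$,*
$$\mathbb P\big(\|z_{n,L}-z(\theta)\|\le Cr^{-1/2}\big)\ge e^{-n(u+C/r)}.$$

*Proof.* The law $Q$ may rely on seeds that are too large and too rare to appear in a sample of size $n$. We replace them with more frequent seeds of moderate size.

By (F1) and (F3), $\mathbb E_Q|\xi|^2\le4M+2D\le Cr^2$. Put
$$\kappa=r^7,\qquad p_0=Q(|\xi|>\kappa),\qquad \mu=\mathbb E_Q[|\xi|^2;|\xi|>\kappa],\qquad p=\mu/\kappa^2 .$$
Then $p_0\le p\le Cr^{-12}$. Let $Q_{in}$ and $Q_{out}$ be $Q$ conditioned on $|\xi|\le\kappa$ and on $|\xi|>\kappa$; the latter is omitted if $p_0=0$. Define the probability measure
$$Q'=(1-p)Q_{in}+\int_{|\xi|>\kappa}\frac{|\xi|^2}{\kappa^2}\,\mathcal N\Big(\kappa\frac\xi{|\xi|},I\Big)\,Q(d\xi).$$

*Entropy.* Convexity gives $\mathrm{KL}(Q')\le(1-p)\mathrm{KL}(Q_{in})+\mu/2$. On the other hand,
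$$\mathrm{KL}(Q)=(1-p_0)\mathrm{KL}(Q_{in})+p_0\mathrm{KL}(Q_{out})+p_0\log p_0+(1-p_0)\log(1-p_0).$$
Applying (F3) to the function $(1-\delta)|\xi|^2/2$ gives
$$p_0\mathrm{KL}(Q_{out})\ge\frac{1-\delta}2\mu-\frac{p_0D}2\log\frac1\delta\ge\frac\mu2-\frac Cr .$$
Therefore $\mathrm{KL}(Q')\le u+C/r$.

*Statistics.* Let $g$ be standard Gaussian in $\mathbb R^D$. For $|\xi|>\kappa$, (T1) and (T3) give
$$\Big\|\frac{|\xi|^2}{\kappa^2}\mathbb E_g\,T_l\Big(\kappa\frac\xi{|\xi|}+g\Big)-T_l(\xi)\Big\|\le\frac{Cr|\xi|^2}\kappa .$$
Hence $\|\mathbb E_{Q'}T_l-\mathbb E_QT_l\|\le Cr\mu/\kappa+Cpr^2\le Cr^{-4}\le\delta$.

*Sampling.* We have $\mathbb E_{Q'}\langle\xi\rangle^4\le C\kappa^2r^2=Cr^{16}$. By (T2) and Markov's inequality, $n$ independent seeds from $Q'$ have $\operatorname{mis}(\theta)>3\delta$ with probability at most
$$\frac{C(L+1)r^8}{\delta\sqrt n}\le\frac Cr .$$
By (F3), Gaussian seeds therefore have $\operatorname{mis}(\theta)\le3\delta$ with probability at least $e^{-n(u+C/r)}$. Apply Proposition 3 with failure probability $e^{-(M+2)n}$. ∎

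**Lemma 6 (Identification).** *Suppose that $r\ge P$.*

1. *Every law $Q$ as in Definition 3 with $\mathrm{KL}(Q)\le u$ gives an $r$-certificate of cost $u$ with $z(\theta)=z_L(Q)$.*
2. *Every $r$-certificate of cost $u$ with all $w_l=0$ gives a law $Q$ as in Definition 3 with $\mathrm{KL}(Q)\le u$ and $\|z_L(Q)-z(\theta)\|\le C/r$.*

*Proof.* Since $r\ge P$, we have $E_lE_l^*=I$. Put $g_0=\xi_{in}$ and $g_l=\sqrt L(B_{l/L}-B_{(l-1)/L})$.

For (1), take $\Psi_l=\Phi[X^L_{l-1}]$, $q_l(a)=\Psi_l(a,a)$ and $\theta_{L+1}=\mathbb E_Q[v\phi(X_L^L)]$. This plan is bounded by Lemma 1, and all $w_l$ vanish. Define
$$\xi_l=E_l^*g_l+(I-E_l^*E_l)g_l',$$
using new standard Gaussians $g_l'$. This Markov kernel sends $\gamma$ to the standard Gaussian, so the resulting seed law has entropy at most $u$. Since $c_l(\xi)=X^L_{l-1}$, the mean statistics equal $\theta$.

For (2), define $g_l=E_l\xi_l$ and complete $B$ with independent Brownian bridges. The resulting law $Q$ has $\mathrm{KL}(Q)\le u$ by (F3). The certificate gives $\|\Psi_l-\Phi[c_l]\|_{HS}\le\delta$. Hence, by (F4),
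$$\|\Psi_l^{1/2}-\Phi[c_l]^{1/2}\|_{HS}^2\le P\delta\le r^{-2}.$$
By (4) and (5), the errors $e_l=\mathbb E\|c_l-X^L_{l-1}\|^2$ satisfy
$$e_l\le\frac CL\sum_{1\le k<l}(r^{-2}+e_k).$$
Thus $e_l\le Cr^{-2}$, and the claim follows from the Cauchy–Schwarz inequality. ∎

## C Proof of Theorem 1

By Lemma 1, it suffices to prove the version with $z_L(Q)$ and error $n^{-1/52}$. Put $r=\lfloor n^{1/26}\rfloor$.

**Part 1: Bounded widths.** If $r$ is below a fixed threshold, we can make $Cn^{-1/52}$ exceed any prescribed constant. By Lemma 3, the state lies in a fixed ball with probability at least $1-e^{-(M+1)n}$. Any set $\mathcal S$ as in (1) meets this ball, so we can take $Q=\gamma$. Statement (2) follows from the same bound and Lemma 1. We may therefore assume that $r$ is large.

**Part 2: Reducing the depth.** If $L>r$, we replace $L$ by $r$, using Lemma 1 and Proposition 2 with failure probability $e^{-(M+2)n}$. This moves states by at most $Cr^{-1/2}$ and loses at most a factor of two in the relevant probabilities. So assume that $L\le r$.

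**Part 3: Passing through a larger width.** Put $r'=\max(r,P)$ and $n'=r'^{26}$.

For statement (1), apply these steps in order.

1. Lemma 4 at width $n$ turns the event into an $r$-certificate.
2. Lemma 5 turns that certificate into a probability bound for a ball at width $n'$.
3. Lemma 4 at width $n'$ turns this bound into an $r'$-certificate with all $w_l=0$.
4. Lemma 6(2) turns that certificate into a law $Q$.

For statement (2), go in the other direction.

1. Lemma 6(1) turns $Q$ into an $r'$-certificate.
2. Lemma 5 gives a probability bound for a ball at width $n'$.
3. Lemma 4 at width $n'$ turns this bound into an $r$-certificate.
4. Lemma 5 gives a probability bound for a ball at width $n$.

We use all the lemmas at level $M+1$. Each step moves the state by at most $Cr^{-1/2}$ and adds at most $C/r$ to the cost, so for large $r$ the cost stays below $M+1$. No constant depends on $r'$ or $n'$. Since $r^{-1/2}\le2n^{-1/52}$, both statements follow. ∎

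## D Proof of Theorem 2

Write $u_0=-\frac1n\log Z_{n,L}$, and note that $\eta\le2$. Since $f_\gamma=0$, we have $J_*\le\beta$.

Choose $Q$ with $J(Q)\le J_*+\eta$. Its entropy is at most $\beta+2$, so $\|f_Q\|\le C$. Theorem 1(2) and the regularity of $R$ give
$$u_0\le J_*+C\eta. \tag{10}$$
We can thus fix an integer $M\ge u_0+3$ that depends only on $\beta$ and $\phi$.

We claim that if $\pi_{n,L}(z_{n,L}\in\mathcal S)\ge e^{-n\eta}$, then some $Q$ satisfies
$$\operatorname{dist}(z(Q),\mathcal S)\le C_1\eta,\qquad J(Q)\le u_0+C_1\eta. \tag{11}$$

Indeed, $\mathbb E[e^{-nR(f)};z_{n,L}\in\mathcal S]\ge e^{-n(u_0+\eta)}$. The region $R\ge M$ contributes at most half of this lower bound. So, for some integer $0\le j<Mn$, the slice $\mathcal S_j=\mathcal S\cap\{j\le nR<j+1\}$ satisfies
$$\mathbb P(z_{n,L}\in\mathcal S_j)\ge\frac{e^{\,j-n(u_0+\eta)}}{2Mn}.$$
Theorem 1(1) gives $Q$ with $\mathrm{KL}(Q)\le u_0-j/n+C\eta$ and $z(Q)$ within $C\eta$ of $\mathcal S_j$. Since $f_Q$ is bounded, $R(f_Q)\le j/n+C\eta$. This proves (11).

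Taking $\mathcal S=\mathcal Z$ gives $J_*\le u_0+C_1\eta$. Together with (10), this is the evidence bound.

Next, let $\mathcal S$ consist of the points at distance more than $2C_1\eta$ from $\{z(Q):J(Q)\le u_0+C_1\eta\}$. Then (11) is impossible, so $\mathcal S$ has posterior probability less than $e^{-n\eta}$. We conclude with (10). ∎

## E Proof of Theorem 3

All norms and inner products here are those of $L^2(\mathcal D,\rho)$. The function
$$g(y)=J_*(y)-\frac\alpha2\|y\|^2=\inf_Q\Big\{\mathrm{KL}(Q)+\frac\alpha2\|f_Q\|^2-\alpha\langle f_Q,y\rangle\Big\}$$
is finite and concave. It is therefore differentiable almost everywhere.

Fix a point $y$ of differentiability and a minimizing sequence $Q_k$ at $y$. The functions $f_{Q_k}$ are bounded by Lemma 1. For every $y'$,
$$g(y')\le g(y)-\alpha\langle f_{Q_k},y'-y\rangle+o(1).$$
Every limit point of $-\alpha f_{Q_k}|_{\mathcal D}$ is thus a supergradient of $g$ at $y$, and so equals $\nabla g(y)$.

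Hence $f_{Q_k}|_{\mathcal D}\to y-\alpha^{-1}\nabla J_*(y)$ along every minimizing sequence. Theorem 2 finishes the proof. ∎

## F Proof of Proposition 1

Put $h=L^{-1/2}$. By rotation invariance, the prior output has the law of
$$f=x_0\sqrt{t_0}\prod_{l=1}^L\big((1+hx_l)^2+h^2t_l\big)^{1/2}. \tag{12}$$
Here all variables are independent, $x_l\sim\mathcal N(0,1/n)$, $nt_0\sim\chi_n^2$, and $nt_l\sim\chi^2_{n-1}$ for $l\ge1$. As $n\to\infty$, each pair $(x_l,t_l)$ has the large deviation rate function
$$j(x,t)=\tfrac12(x^2+t-1-\log t).$$

**Part 1: Choice of $\alpha$ and $y$.** Define
$$I(f)=\min\big\{j(x,t)+\tfrac12(s-\tfrac12)^2:\ x\sqrt t\,e^s=f\big\}.$$
For $f>0$, use the coordinates $(\log x,\log t,s)$. The constraint on $\log f$ is linear, and the objective has a positive definite Hessian. With Lagrange multiplier $\lambda>0$, the minimizer is $x^2=\lambda$, $t=1+\lambda$, $s=\frac12+\lambda$. Thus
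$$f=f(\lambda)=\sqrt{\lambda(1+\lambda)}\,e^{\lambda+1/2},\qquad I'(f)=\lambda/f .$$

The function $I$ is even, continuous, and smooth on $(0,\infty)$. Its derivative there is positive and tends to zero at both $0$ and $\infty$. So $I''$ takes negative values. By Sard's theorem, we can choose $\alpha>0$ such that $-\alpha$ is a regular value of $I''$ on $(0,\infty)$ and $\inf I''<-\alpha$.

The function $I(f)+\alpha f^2/2$ is superlinear and not convex. Its convex envelope therefore has a nontrivial affine piece, whose slope we call $\alpha y$. Then $I+R$ has at least two global minimizers. This excludes $y=0$, and by symmetry we may take $y>0$.

Every minimizer is positive, because $I$ is even and $I'(0)=0$. Every minimizer is also nondegenerate: otherwise $I''=-\alpha$ and $I'''=0$ there, contrary to the choice of $\alpha$. So the minimizers form a finite list $f_1<\dots<f_m$ with $m\ge2$.

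**Part 2: Depth first.** At fixed $n$, expand the logarithm of the product in (12) to second order. The central limit theorem and the law of large numbers show that it converges in law to $s\sim\mathcal N(\frac12-\frac1n,\frac1n)$. The likelihood is bounded and continuous, so the posterior converges too. The limiting posterior density of $(x,t,s)=(x_0,t_0,s)$ is proportional to
$$t^{-1}e^{-s}\exp\Big(-n\big[j(x,t)+\tfrac12(s-\tfrac12)^2+R(x\sqrt t\,e^s)\big]\Big).$$

The bracket has compact sublevel sets and exactly $m$ global minimizers. They are nondegenerate, because both the minimization at fixed $f$ and the minimization over $f$ are nondegenerate. By Laplace's method, the posterior of $f$ converges as $n\to\infty$ to a law on $\{f_1,\dots,f_m\}$ with positive mass at every point. This proves the second limit.

**Part 3: Width first.** Fix $L$. By the contraction principle and Varadhan's lemma (Dembo and Zeitouni, 1998), the posterior concentrates on the minimizers of $I_L+R$. Here $I_L(f)$ is the minimum of $\sum_{l=0}^Lj(x_l,t_l)$ subject to (12).

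We claim that, locally uniformly in $\lambda>0$,
$$I_L(f(\lambda))=I(f(\lambda))+\frac{c(\lambda)}L+O(L^{-2}),\qquad c(\lambda)=\frac{\lambda(1+\lambda)(1+2\lambda)}4. \tag{13}$$

Consider the contribution of one layer to the Lagrangian,
$$\ell_h(x,t)=\tfrac\lambda2\log\big((1+hx)^2+h^2t\big)-j(x,t).$$
We have $\ell_h(0,1)\ge0$ and $\ell_h\le\frac\lambda2(2hx+h^2x^2+h^2t)-j$. So its maximizers tend to $(0,1)$ as $h\to0$. Near that point, $\ell_h$ is smooth and uniformly strictly concave. Its unique maximizer is
$$x=\lambda h+O(h^3),\qquad t=1+\lambda h^2+O(h^4),$$
and substitution gives
$$\max\ell_h=\tfrac12(\lambda+\lambda^2)h^2-c(\lambda)h^4+O(h^6).$$

In the Lagrangian for $I$, the term corresponding to $L\max\ell_h$ is
$$\max_s\{\lambda s-\tfrac12(s-\tfrac12)^2\}=\tfrac12(\lambda+\lambda^2).$$
Weak duality therefore gives the lower bound in (13). For the upper bound, use the maximizer of $\ell_h$ in every layer, and take $(x_0,t_0)=(\sqrt\lambda,1+\lambda)$. The constraint on $\log f$ is then missed by $O(1/L)$. Correcting $\log x_0$ by this amount changes the Lagrangian by $O(L^{-2})$, since it is stationary there. This proves (13).

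Since $\min(I+R)<R(0)$ and $I_L\ge0$, the minimizers of $I_L+R$ lie in a fixed compact subset of $(0,2y)$ for large $L$. By (13), they approach $\{f_1,\dots,f_m\}$. Both $f(\lambda)$ and $c(\lambda)$ are strictly increasing, so (13) forces them to approach $f_1$. This proves the first limit. ∎
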